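# A Short Proof That $\Sigma_2^p$ Oracles Suffice for Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner proved that an honest representation class of polynomial query complexity can be learned in deterministic polynomial time with an oracle in $\Sigma_2^p$, whether the learner asks equivalence queries, membership queries, or both. We give a short, self-contained proof in which one greedy algorithm serves all three models. An adversary argument shows that a good query always exists, and a single application of Markov's inequality shows that the oracle can find one.

*Keywords:* exact learning, query complexity, polynomial hierarchy, hashing

## 1. Introduction

A learner in Angluin's model [1] may need only a few queries and yet be unable to compute them efficiently. One way to measure this gap is to ask how strong an oracle must be to close it.

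The classes that need few queries are well understood. They are characterized by the absence of approximate fingerprints for equivalence queries [2, 4], by polynomial certificates for equivalence and membership queries [10], and by polynomial-size specifying sets for membership queries [9, 10].

On the computational side, Bshouty et al. [4] and Hellerstein et al. [10] obtained deterministic polynomial-time learners with oracles between the third and fifth levels of the polynomial hierarchy. Köbler and Lindner [12] lowered the oracle to $\Sigma_2^p$ in all three models. Their proof has a separate algorithm for each characterization. It relies on Sipser's Coding Lemma [15], extended to families of product sets, and on Stockmeyer's approximate counting [16]. It also needs a sampling argument for majority votes and a transfer of fingerprints from concepts to representations. Their later paper [13] treats further query types by means of the general dimension.

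Here we prove the theorem of [12] directly from the definition of query complexity (Theorems 1 and 2), without any of these tools. Two changes account for the simplification.

- We measure progress by counting *conflicts*, which are pairs of surviving representations together with a string on which they differ. In every model some single query removes many conflicts. This replaces the three characterizations, the majority votes and the transfer lemma.
- We certify that few conflicts will survive by exhibiting one polynomial that spreads them over small cells, and we ask the query with the best certificate. This replaces the Coding Lemma and the product sets, and no separate counting algorithm is needed.

The ingredients have earlier sources. Adversary arguments that produce a good query appear in Angluin [2] and, for general query types, in Hayashi et al. [8]. Counting pairs of hypotheses is an idea of Dasgupta [5], and Golovin, Krause and Ray [7] restricted it to inequivalent pairs. Bellare, Goldreich and Petrank [3] use highly independent hashing to make all cells small. Our tail estimate is the moment argument of Schmidt, Siegel and Srinivasan [14]. From [12], which builds on Gavaldà [6], we keep the idea of guessing the query together with hashing data that work for all of its answers. Our contribution is the combination, and everything needed for the two theorems is proved below. In particular, we do not use deterministic approximate counting with an $\mathcal{NP}$ oracle, considered recently in [11].

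## 2. Preliminaries

A *representation class* $\mathcal R=\langle\Sigma,\Delta,R,\mu\rangle$ consists of finite alphabets $\Sigma,\Delta$, a set $R\subseteq\Delta^*$ of representations, and a map $\mu$ assigning to each $r\in R$ a *concept* $\mu(r)\subseteq\Sigma^*$. We put $r(x)=1$ if $x\in\mu(r)$ and $r(x)=0$ otherwise. The class is *honest* if $R$ is decidable and $r(x)$ is computable in polynomial time. The size $|c|$ of a concept is the length of its shortest representation, and $\mathcal C_n$ is the set of concepts of size at most $n$.

An *example* is a pair $(x,b)\in\Sigma^*\times\{0,1\}$. For a finite set $S$ of examples let
$$R_n(S)=\{r\in R : |r|\le n\text{ and } r(x)=b\text{ for all }(x,b)\in S\}.$$

Let $c$ be the target concept. A *membership query* $x$ is answered by the example $(x,c(x))$. An *equivalence query* $h\in R$ is answered by "Yes" if $\mu(h)=c$. Otherwise it is answered by an example $(x,1-h(x))$, where the teacher may choose any *counterexample* $x$ with $h(x)\ne c(x)$.

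A learner is deterministic, and for every target and every teacher it must halt with a representation of the target. It has *polynomial query complexity* if there is a polynomial $p$ such that, at every moment, the queries posed and the counterexamples received have total length at most $p(l,m)$. Here $m=|c|$, and $l$ is the length of the longest counterexample so far (initially $0$). It runs in *polynomial time* if its elapsed time obeys such a bound.

When equivalence queries are available, the learner is told nothing about $|c|$ or the lengths of future counterexamples. With membership queries alone, it receives a bound $m\ge\max\{1,|c|\}$, and its complexity is measured in terms of this $m$. That convention is not stated in [12], but the theorem is false without it (Proposition 1).

We use the oracle only for *prefix search*. For a $co\mathcal{NP}$ property of strings of a given polynomial length, the question whether a prefix extends to a string with the property is in $\Sigma_2^p$. So with a $\Sigma_2^p$ oracle we can decide in polynomial time whether such a string exists, and find the lexicographically first one bit by bit.

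## 3. Generating Good Queries

Fix one of the three models, an honest class $\mathcal R$, and a learner $A$ for $\mathcal R$ with polynomial query complexity $p$. We may assume that $A$ never repeats a query. After enlarging $p$, we may then assume that $p$ also bounds the number of queries, has nonnegative integer coefficients, and satisfies $p(n,n)\ge n$.

The notions in this section depend on a parameter $n\ge1$, and we write $d=p(n,n)$. A query is *short* if the model permits it and its length is at most $d$. The *short answers* to a membership query $x$ are $(x,0)$ and $(x,1)$. The short answers to an equivalence query $h$ are the examples $(x,1-h(x))$ with $|x|\le n$.

**Definition 1.** *The set of* conflicts *left by $S$ is*
$$W(S)=\{(r,r',z) : r,r'\in R_n(S),\ z\in\Sigma^{\le d},\ r(z)\ne r'(z)\}.$$
*A short query is* $\delta$-good *for $S$ if each of its short answers $e$ satisfies*
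$$|W(S\cup\{e\})|\le(1-\delta)\,|W(S)|.$$

**Lemma 1.** *If $W(S)\neq\emptyset$, then some short query is $1/d$-good for $S$.*

**Proof.** Otherwise every short query $q$ has a short answer $e_q$ that removes fewer than $|W(S)|/d$ conflicts from $W(S)$. Run $A$, with size bound $n$ if it takes one. Answer its queries $q$ by $e_q$ as long as they are short, but at most $d$ times. Some conflict $(r,r',z)\in W(S)$ survives all these answers.

The answers are therefore truthful for both targets $\mu(r)$ and $\mu(r')$. Both targets have size at most $n$, and no counterexample is longer than $n$. Hence $A$ can pose neither a query longer than $d$ nor a $(d+1)$st query. So all its queries are answered, and it halts with an output that represents both $\mu(r)$ and $\mu(r')$. But these concepts differ on $z$. $\square$

To find a good query we need upper bounds on set sizes that can be checked in $co\mathcal{NP}$. Identify $\{0,1\}^u$ with the field of $2^u$ elements. A polynomial $g$ over this field and an integer $0\le j\le u$ divide $\{0,1\}^u$ into $2^j$ *cells*, according to the first $j$ bits of $g(w)$. Say that $(g,j,L)$ *bounds* a set $X\subseteq\{0,1\}^u$ if no cell contains more than $L$ elements of $X$. In that case
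$$|X|\le L2^j. \tag{1}$$
One triple can give a nearly tight bound for exponentially many sets at once.

**Lemma 2.** *Let $u,t\ge1$ and $0\le N\le 2^u$ be integers, and put $k=2ut$. Let $\mathcal X$ be a family of at most $2^u$ subsets of $\{0,1\}^u$, each of size at most $N$. Then some triple $(g,j,L)$ with*
$$\deg g<k,\qquad L\le 6kt,\qquad L2^j\le(1+2/t)N$$
*bounds every set in $\mathcal X$.*

**Proof.** If $N<kt$, take $(0,0,N)$. Otherwise choose $j\ge 0$ so that $\lambda=N/2^j$ satisfies $kt\le\lambda<2kt$, and put $L=\lfloor(1+2/t)\lambda\rfloor$. Then $j<u$, and both inequalities involving $L$ hold.

Choose $g$ uniformly among the polynomials of degree less than $k$. By interpolation, its values at any $k$ distinct points are independent and uniform. Fix $X\in\mathcal X$ and $y\in\{0,1\}^j$, and let $Z$ be the number of elements of $X$ in cell $y$. Counting ordered $k$-tuples of distinct elements of $X$ in this cell gives
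$$\mathbb E\,[Z(Z-1)\cdots(Z-k+1)]\le N^k2^{-jk}=\lambda^k .$$
If $Z>L$, then $Z>(1+2/t)\lambda\ge(1+1/t)\lambda+k$, so each of the $k$ factors exceeds $(1+1/t)\lambda$. By Markov's inequality and $(1+1/t)^t\ge2$,
$$\Pr[Z>L]\le(1+1/t)^{-k}\le 2^{-2u}.$$
There are at most $2^{u+j}<2^{2u}$ pairs $(X,y)$, so some $g$ has $Z\le L$ for all of them. $\square$

**Lemma 3.** *Given $n$ and $S$ with $W(S)\ne\emptyset$, a $1/(2d)$-good query for $S$ can be computed with a $\Sigma_2^p$ oracle in time polynomial in $n$ and the total length of $S$.*

**Proof.** Choose $u=O(d)$ so large that conflicts can be written, with padding, as strings of exactly $u$ bits, and that no query has more than $2^u$ short answers. Irreducibility is a $co\mathcal{NP}$ property, so prefix search yields an irreducible binary polynomial of degree $u$, and with it the field. Put $t=4d$ and $k=2ut$.

Consider the tuples $(q,g,j,L)$ in which $q$ is a short query, $\deg g<k$, $0\le j\le u$ and $0\le L\le6kt$. They have polynomial length. Call such a tuple *valid* if $(g,j,L)$ bounds $W(S\cup\{e\})$ for every short answer $e$ to $q$. A failure of validity is witnessed by an answer $e$ and $L+1$ distinct elements of $W(S\cup\{e\})$ in one cell. As $\mathcal R$ is honest and $L$ is polynomially bounded, validity is in $co\mathcal{NP}$.

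Write the number $L2^j$ in fixed-width binary in front of each tuple. Prefix search then finds a valid tuple $(q,g,j,L)$ with $L2^j$ minimal, and we return $q$.

For correctness, let $q^*$ be the query of Lemma 1. Apply Lemma 2 to the sets $W(S\cup\{e\})$, where $e$ ranges over the short answers to $q^*$, with $N=\lfloor(1-1/d)|W(S)|\rfloor$. This shows that a valid tuple exists, and that the minimal one satisfies
$$L2^j\le\Bigl(1+\frac1{2d}\Bigr)\Bigl(1-\frac1d\Bigr)|W(S)|\le\Bigl(1-\frac1{2d}\Bigr)|W(S)|.$$
By (1), $q$ is $1/(2d)$-good. $\square$

## 4. Learning with Equivalence Queries

Figure 1 shows the learner for all three models. As before, $l$ is the length of the longest counterexample so far, and $W(S)$ refers to the current value of $n$. Whenever an equivalence query is answered "Yes", the learner outputs that query and halts.

```
n ← 1    (with membership queries alone: n ← the given bound m)
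loop
    S ← ∅
    while l ≤ n and W(S) ≠ ∅ do
        ask the query of Lemma 3 and add the answer to S
    endwhile
    if R_n(S) ≠ ∅ then
        find some r in R_n(S)
        if equivalence queries are permitted
            then ask r as an equivalence query
            else output r and halt
    endif
    n ← n + 1
endloop
```

*Fig. 1. The greedy learner*

Call one pass through the outer loop a *phase*. Phases have two properties, in all three models.

**(a)** *A phase takes time polynomial in $n$ and $l$, relative to a $\Sigma_2^p$ oracle.* It starts with at most $2^u$ conflicts, where $u=O(d)$ is as in Lemma 3. Every short answer multiplies their number by at most $1-1/(2d)$, and any other answer ends the while loop. Since $2^u(1-1/(2d))^{2du}<1$, there are at most $2du$ iterations. Lemma 3 supplies the queries, and prefix search handles the two emptiness tests and finds $r$.

**(b)** *If $|c|\le n$ and the while loop ends with $W(S)=\emptyset$, then $r$ exists and agrees with the target $c$ on $\Sigma^{\le d}$.* Indeed, $R_n(S)$ contains a shortest representation $r^*$ of $c$, and a disagreement on $z\in\Sigma^{\le d}$ would give a conflict $(r,r^*,z)$.

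**Theorem 1** [12]**.** *Let $\mathcal R$ be honest and polynomial-query learnable with equivalence queries, or with equivalence and membership queries. Then $\mathcal R$ is learnable with the same query types in polynomial time relative to a $\Sigma_2^p$ oracle.*

**Proof.** We claim that $n$ is increased only when $n<\max\{|c|,l\}$. Suppose a phase reaches its last line with $|c|\le n$ and $l\le n$. Then its while loop ended with $W(S)=\emptyset$. By (b), the counterexample to $r$ was longer than $d\ge n$, which contradicts $l\le n$.

Thus $n\le\max\{1,|c|,l\}$ at every moment. By (a), the elapsed time is always polynomial in $|c|$ and the current $l$. The learner stops only on "Yes", so its output is correct.

It remains to ensure that the learner stops even if the teacher keeps lengthening the counterexamples. For this, keep the examples returned for the queries $r$ of all earlier phases in a set $S_0$, and start each phase with $S\leftarrow S_0$ in place of $S\leftarrow\emptyset$. Also choose $r$ to be a shortest member of $R_n(S)$. As $S_0$ consists of fewer than $n$ truthful examples of length at most $l$, properties (a) and (b) and the argument above are unaffected. Now every phase with $n\ge|c|$ asks a representation of length at most $|c|$, and no such $r$ is chosen twice. There are only finitely many of them, so the learner halts. $\square$

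In [12] the hypotheses are phrased combinatorially. The class $\mathcal R$ has *no approximate fingerprints* if for all polynomials $p_1,p_2$ there is a polynomial $s$ with the following property. For every $n>0$ and every $\mathcal T\subseteq\mathcal C_{p_1(n)}$ with $|\mathcal T|\ge2$, some concept in $\mathcal C_{s(n)}$ agrees on each string of length at most $p_2(n)$ with at least $|\mathcal T|/s(n)$ members of $\mathcal T$.

The class has *polynomial certificates* if there are polynomials $s,s'$ with the following property. For all $m,l>0$, if $f\subseteq\Sigma^*$ agrees on $\Sigma^{\le l}$ with no concept in $\mathcal C_{s(m,l)}$, then on some set of at most $s'(m,l)$ strings in $\Sigma^{\le l}$ it agrees with no concept in $\mathcal C_m$.

The first condition is equivalent to polynomial-query learnability with equivalence queries [2, 4], and the second to polynomial-query learnability with both query types [10]. So Theorem 1 can be restated as follows.

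**Corollary 1.** *Relative to a $\Sigma_2^p$ oracle, an honest class is polynomial-time learnable with equivalence queries if and only if it has no approximate fingerprints. It is so learnable with equivalence and membership queries if and only if it has polynomial certificates.*

Boolean circuits form an honest class that is polynomial-query learnable with equivalence queries [4], so Theorem 1 applies to them.

**Corollary 2.** *Equivalence queries and a $\Sigma_2^p$ oracle suffice to learn boolean circuits in deterministic polynomial time.*

## 5. Learning with Membership Queries Alone

**Theorem 2** [12]**.** *Let $\mathcal R$ be honest and polynomial-query learnable with membership queries. Then $\mathcal R$ is learnable with membership queries in polynomial time relative to a $\Sigma_2^p$ oracle.*

**Proof.** The learner of Figure 1 starts with $n=m\ge|c|$, and $l=0$ throughout. By (a) and (b), its first phase takes polynomial time and outputs some $r$ with $|r|\le n$ that agrees with $c$ on $\Sigma^{\le d}$. Given the bound $n$ and the target $c$, the learner $A$ queries only strings in $\Sigma^{\le d}$. It therefore has the same run and the same output on the target $\mu(r)$. Hence $\mu(r)=c$. $\square$

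The class $\mathcal R$ has *polynomial-size specifying sets* if there is a polynomial $s$ with the following property. For all large $m$ and every $f\subseteq\Sigma^*$, there is a set of at most $s(m)$ strings of length at most $s(m)$ on which at most one concept in $\mathcal C_m$ agrees with $f$. This is equivalent to polynomial-query learnability with membership queries [9, 10].

**Corollary 3.** *Relative to a $\Sigma_2^p$ oracle, an honest class is polynomial-time learnable with membership queries if and only if it has polynomial-size specifying sets.*

We close by showing that the size bound cannot be dropped from this model. This is not needed for the proofs above.

**Proposition 1.** *If learners receive no size bound, then some honest class is polynomial-query learnable with membership queries, but is not learnable with them in polynomial time relative to any $\Sigma_2^p$ oracle.*

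**Proof.** Fix a $\Sigma_2^p$-complete oracle. Let $M_1,M_2,\dots$ be an effective list of all query machines with this oracle, in which each machine occurs infinitely often. Let $y_n$ be the first string in $1\{0,1\}^n$ that $M_n$ does not query during its first $2^n-1$ steps on the target $\{0^n\}$. The oracle is decidable, so a fixed Turing machine computes $y_n$ from $n$. Let $w_n$ be the full record of that computation.

For $n\ge1$, let $0^n$ represent $\{0^n\}$, and let $0^n1w_n$ represent $\{0^n,y_n\}$. This class is honest, because a record can be checked, and its result read off, in time polynomial in its length. A learner can find $n$ by asking $0,00,\dots$, and then compute and ask $y_n$. These queries identify the target $c$ and have total length $O(n^2)$, where $n\le|c|$.

On the other hand, any polynomial-time learner equals $M_n$ for some $n$ so large that it halts on $\{0^n\}$ in fewer than $2^n$ steps. It never asks $y_n$, so it gives the same output on $\{0^n\}$ and $\{0^n,y_n\}$. $\square$

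## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
2. D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.
3. M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163:510–526, 2000.
4. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.
5. S. Dasgupta. Coarse sample complexity bounds for active learning. In *Proc. NIPS*, 2005.
6. R. Gavaldà. Bounding the complexity of advice functions. *Journal of Computer and System Sciences*, 50:468–475, 1995.
7. D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Proc. NIPS*, 2010. arXiv:1010.3091.
8. Y. Hayashi, S. Matsumoto, A. Shinohara, and M. Takeda. Uniform characterizations of polynomial-query learnabilities. In *Proc. Discovery Science*, pages 84–92, 1998.
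9. T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, pages 108–117, 1995.
10. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.
11. E. A. Hirsch and I. Volkovich. The ultimate Karp-Lipton collapse. arXiv:2611.16096, 2026.
12. J. Köbler and W. Lindner. Oracles in $\Sigma_2^p$ are sufficient for exact learning. *International Journal of Foundations of Computer Science*, 11:615–632, 2000. Preliminary version in *Proc. ALT*, 1997.
13. J. Köbler and W. Lindner. The complexity of learning concept classes with polynomial general dimension. In *Proc. ALT*, LNAI 2533, 2002.
14. J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8:223–250, 1995.
15. M. Sipser. A complexity theoretic approach to randomness. In *Proc. STOC*, pages 330–335, 1983.
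16. L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14:849–861, 1985.
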